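\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\D}{\mathsf D}
\newcommand{\Prob}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf 1}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\phi}{\varphi}

\title{Asymptotically optimal structure of non-uniform estimates\\
of the rate of convergence in the CLT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For sums of independent random variables with finite moments of order $2+\delta$, $0<\delta\le1$, structural improvements of the Nagaev--Bikelis inequality replace the Lyapounov fraction $L$ by $L+sT$, where $T\le L$ is the analogous fraction built from the standard deviations. We show that for large $|x|$, uniformly in the number and the distributions of the summands, the polynomial weight is needed only for $L-T$. We find the best coefficients of $L-T$ and of $T$ up to a factor $1+o(1)$ as $|x|\to\infty$. The second one has Gaussian decay, and its order is different in the i.i.d.\ and in the general case. For every $s\in(-1,0)$ we find the limit of the best constant as $L\to0$. It equals the known lower bound $1$ if $\delta<1$; for $\delta=1$ it does so precisely when $s\ge s_*\approx-0.417$. For $\delta<1$ and $s\in(-1,0)$, the constant $1$ itself is valid for all sufficiently small $L$ if and only if $\delta\ge\sqrt3-1$. We also find the limit, about $2.12$, of the best constant in the Bikelis--Petrov inequality as the truncated Lyapounov fraction tends to zero.
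\end{abstract}

\section{Introduction}

Consider independent centered random variables (r.v.'s) $X_1,\ldots,X_n$ with finite variances $\sigma_k^2$. Put $S_n=X_1+\dots+X_n$, $B_n^2=\D S_n>0$, and
$$
\Delta_n(x)=|\Prob(S_n<xB_n)-\Phi(x)|,\qquad x\in\R.
$$
Here $\Phi$ is the standard normal distribution function, $\phi=\Phi'$ and $\bPhi=1-\Phi$. Throughout, $\delta\in(0,1]$, $r=2+\delta$, and
$$
L=\frac1{B_n^r}\sum_{k=1}^n\E|X_k|^r,\qquad
T=\frac1{B_n^r}\sum_{k=1}^n\sigma_k^r,\qquad
\Lambda=\frac1{B_n^3}\sum_{k=1}^n\E X_k^2\min\{|X_k|,B_n\}.
$$
The Lyapounov fraction $L$ is assumed finite wherever it appears. Both $T$ and the truncated fraction $\Lambda$ are at most $L$.

The inequality of Nagaev~\cite{Nag} and Bikelis~\cite{Bik} is the case $s=0$ of
\begin{equation}\label{NB}
(1+|x|^r)\Delta_n(x)\le K_s(\delta)\,(L+sT),\qquad x\in\R.
\end{equation}
The structural term with $s>0$ was introduced by Gavrilenko~\cite{Gav} and by Nefedova and Shevtsova~\cite{NS} in order to reduce the constant. For instance, \cite{Sh17} gives $K_0(1)\le21.82$ and $K_1(1)\le18.19$. Bikelis also proved that
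\begin{equation}\label{BP}
(1+|x|)^3\Delta_n(x)\le\frac A{B_n^3}\sum_{k=1}^n\E X_k^2\min\{|X_k|,(1+|x|)B_n\},\qquad x\in\R.
\end{equation}
This is equivalent, with the same $A$, to Petrov's inequality~\cite{Pet} for general moment functions (see~\cite{Sh20}). Korolev and Popov~\cite{KP} obtained $A\le47.65$.

The first lower bound is due to Chistyakov~\cite{Ch90}. For $\delta=1$ he showed that the worst-case value of $|x|^3\Delta_n(x)/L$ tends to $1$ when first $L\to0$ and then $|x|\to\infty$. Pinelis~\cite{Pin13} obtained $K_0(1)>1.0135$. Shevtsova~\cite{Sh20} extended his example to all $\delta$ and proved
\begin{equation}\label{known}
K_s(\delta)\ge1\quad(s\ge0,\ 0<\delta\le1),\qquad A>1.6153.
\end{equation}

According to~\eqref{known}, no multiple of $T$ brings the coefficient of $L$ below $1$. This leaves open how small the coefficient of $T$ can be. Moreover, the examples of~\cite{Pin13,Sh20} consist of one summand, so they say nothing about sums that are close to normal. We settle these questions in the two asymptotic regimes, $|x|\to\infty$ and $L\to0$ (for~\eqref{BP}, $\Lambda\to0$). The optimal structural parameter turns out to be \emph{negative}. We do not determine the absolute constants $K_s(\delta)$ and $A$, and we do not compute the thresholds hidden in the words ``large'' and ``small''.

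The closest earlier result for large $|x|$ is that of Pinelis~\cite{Pin11}. He bounds $\Delta_n(x)$, up to unspecified constants, by probabilities of large summands plus $\Lambda e^{-\lambda|x|}$ with any fixed $\lambda$. We use the same classical separation of large summands, but need the exact Gaussian weight. For the \emph{uniform} distance, asymptotically best constants and structures were studied by Esseen~\cite{Es56}, Bentkus~\cite{Ben}, Chistyakov~\cite{Ch01} and Shevtsova~\cite{Sh12}. For bounded $x$ we combine the use of Prawitz' inequality, as in~\cite{Ben,Sh12}, with Hall's leading term~\cite{Hall}. No novelty is claimed for the behaviour at a fixed $x$ when $\delta=1$ and $s=0$, which is the subject of~\cite{Ch90}.

\section{Main results}

First we let the coefficients of $L$ and $T$ depend on $x$ in an arbitrary way. Put
$$
\begin{array}{lll}
\nu=2+\delta,&\displaystyle\gamma=\max_{u>0}\frac{1-e^{-u^2/2}\cosh u}{u^{2+\delta}}&\text{in the general case},\\[3mm]
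\nu=2\delta,&\displaystyle\gamma=\max_{u>0}\frac{1-e^{-u/12}}{u^{\delta/2}}&\text{in the i.i.d.\ case}.
\end{array}
$$
For $\delta=1$ the two values of $\gamma$ are about $0.070$ and $0.184$.

\begin{theorem}\label{Th1}
Let $0<\delta\le1$. The following holds in each of the two cases.

\textup{(a)} For every $\eps>0$ there is $x_0=x_0(\eps,\delta)$ such that, for all $n$ and all distributions of the summands,
\begin{equation}\label{main}
\Delta_n(x)\le(1+\eps)\Big[\frac{L-T}{|x|^{2+\delta}}+\gamma|x|^\nu\,\bPhi(|x|)\,T\Big],\qquad|x|\ge x_0.
\end{equation}

\textup{(b)} Suppose that real functions $a,b$ satisfy $\Delta_n(x)\le a(x)(L-T)+b(x)T$ for all $x>0$, all $n$ and all distributions. Then
$$
\liminf_{x\to\infty}x^{2+\delta}a(x)\ge1,\qquad
\liminf_{x\to\infty}\frac{b(x)}{x^\nu\bPhi(x)}\ge\gamma .
$$
\end{theorem}

Thus neither coefficient in the brackets in~\eqref{main} can be asymptotically reduced, however large the other one is made. Using~\eqref{NB} for $|x|<x_0$, we obtain for all $x$ and $n$
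$$
\Delta_n(x)\le C(\delta)\Big[\frac{L-T}{1+|x|^{2+\delta}}+(1+|x|)^\nu\,\bPhi(|x|)\,T\Big].
$$
For sums with $L\le\rho T$, estimate~\eqref{main} gives $|x|^r\Delta_n(x)\le(1-1/\rho+o(1))L$ as $|x|\to\infty$, which is below the barrier~\eqref{known}. The i.i.d.\ and the general case share the bounds~\eqref{known}, but here they are separated by a factor of order $|x|^{2-\delta}$.

Now return to the weight in~\eqref{NB}. That inequality holds with a finite constant for every $s>-1$, because $T\le L$. It fails for $s=-1$, because $L=T$ for symmetric two-point summands. Let $K_s(\delta;\ell)$ be the least constant in~\eqref{NB} for sums with $L\le\ell$. For $s>-1$ put
$$
c_s(x)=\phi(x)\max_{0\le\tau\le1}\frac{1+|x^2-1|\tau/3}{1+\tau^2+s\sqrt{1-\tau^2}},\qquad
\varkappa(s)=\max_{x\ge0}(1+x^3)c_s(x).
$$
In particular, $c_0(x)=\phi(x)\big(3+\sqrt{9+(x^2-1)^2}\,\big)/6$. The elementary bounds $(1+x^3)\phi(x)<0.71$ and $(1+x^3)|x^2-1|\phi(x)<2.1$ show that $\varkappa(0)<0.86$. The function $\varkappa$ is continuous and non-increasing, and $\varkappa(-1+)=\infty$. It decreases strictly while it exceeds $\varkappa(0)$, since the maximum is then attained at some $\tau<1$. Hence the equation $\varkappa(s)=1$ has a unique root $s_*\in(-1,0)$. Numerically, $s_*\approx-0.417$.

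\begin{theorem}\label{Th2}
Let $-1<s<0$.

\textup{(a)} In both the general and the i.i.d.\ case,
$$
\lim_{\ell\to0}K_s(\delta;\ell)=
\begin{cases}1,&0<\delta<1,\\ \max\{1,\varkappa(s)\},&\delta=1.\end{cases}
$$

\textup{(b)} Suppose that $\sqrt3-1\le\delta<1$, or that $\delta=1$ and $s>s_*$. Then there is $\ell_0=\ell_0(s,\delta)>0$ such that $K_s(\delta;\ell)=1$ for $0<\ell\le\ell_0$. In particular,
$$
(1+|x|^{2+\delta})\Delta_n(x)\le L-|s|T\qquad\text{for all }x\in\R,\text{ provided that }L\le\ell_0.
$$

\textup{(c)} If $0<\delta<\sqrt3-1$, then in the general case $K_s(\delta;\ell)>1$ for every $\ell>0$.
\end{theorem}

Finally, let $A(\ell)$ be the least constant in~\eqref{BP} for sums with $\Lambda\le\ell$. Only second moments are assumed here.

\begin{theorem}\label{Th3}
In both the general and the i.i.d.\ case,
$$
\lim_{\ell\to0}A(\ell)=A_*:=\max_{x\ge0}\,(1+x)^3\phi(x)\,\frac{3+\sqrt{9+(x^2-1)^2}}6\approx2.12 .
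$$
\end{theorem}

So sums with $\Lambda\to0$ improve the bound for $A$ in~\eqref{known} to $A_*$ and no further. The absolute constant is strictly larger: one symmetric two-point summand and $x=1$ give $A\ge8(\Phi(1)-1/2)>2.73$.

\section{Proofs}

We take $B_n=1$, omit the summands with $\sigma_k=0$, and write $S=S_n$. For $x<0$ the value $\Delta_n(x)$ is the right limit at $|x|$ of the same function built from the $-X_k$. All majorants in the theorems are even and continuous. It therefore suffices to consider $x\ge0$ and $\Delta_n(x)=|\Prob(S\ge x)-\bPhi(x)|$. The letters $C,c$ denote positive constants, absolute unless a dependence is indicated.

\subsection{Proof of Theorem~\ref{Th1}}

Let $\Lambda_k=\E X_k^2\min\{1,|X_k|\}$ and $T_3=\sum\sigma_k^3$. We measure the distance from symmetric two-point laws by
$$
d_k=\E(|X_k|-\sigma_k)^2\min\{1,|X_k|+\sigma_k\},\qquad d=\sum d_k .
$$
Since $\sigma_k^2\le\Lambda_k^{2/3}+\Lambda_k\le2\Lambda_k^{2/3}$ and $d_k\le2(\Lambda_k+\sigma_k^3)$, we have
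\begin{equation}\label{sig}
\sigma_k^3\le3\Lambda_k,\qquad d\le8\Lambda .
\end{equation}
Put $\psi(u)=u^r-1-\frac r2(u^2-1)\ge0$ for $u\ge0$. Then $L-T=\sum\sigma_k^r\,\E\psi(|X_k|/\sigma_k)$. The ratio $\psi(u)/[(u-1)^2(1+u)^\delta]$ extends to a positive continuous function on $[0,\infty]$. Also, $\psi$ increases on $[1,\infty)$, and $\sigma^r\psi(y/\sigma)\ge y^r-\frac32y^2$ for $\sigma\le1$. Hence
\begin{equation}\label{excess}
d\le C_\delta(L-T),\qquad
\sum\Prob(|X_k|>y)\le\frac{L-T}{y^r(1-\frac32y^{-\delta})}\quad\text{if }y^\delta>\tfrac32 .
\end{equation}
For $x>0$ set
$$
u_k=x\sigma_k,\qquad Q=\sum u_k^4,\qquad \Pi=\prod e^{-u_k^2/2}\cosh u_k,\qquad
J=\sum\Prob(X_k>x/5,\ S\ge x).
$$
Note that $\sum u_k^2=x^2$. Since $u^2/2-u^4/12\le\ln\cosh u\le u^2/2$, we have $e^{-Q/12}\le\Pi\le1$. Chebyshev's inequality for $S-X_k$ gives
\begin{equation}\label{J}
J\le\sum\Prob(X_k>(1-\alpha)x)+(\alpha x)^{-2}\sum\Prob(X_k>x/5),\qquad0<\alpha<1.
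\end{equation}

\begin{lemma}\label{Ltail}
There is an absolute constant $C_0$ such that, for $x$ exceeding an absolute constant,
\begin{equation}\label{t1}
\Delta_n(x)\le J+Cx^{-5}d+C_0\bPhi(x).
\end{equation}
If $Q\le M$ and $x\ge x_1(M)$, then
\begin{equation}\label{t2}
\Delta_n(x)\le J+C_Mx^{-5}d+\bPhi(x)\big[1-\Pi+C_M(Q/x+xT_3)\big].
\end{equation}
If in addition $d=0$, then $\Prob(S\ge x)=\bPhi(x)\big(\Pi+O_M(1/x)\big)$.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} We use the Bennett--Fuk--Nagaev inequality~\cite{FN}: for independent centered r.v.'s $V_j$ with total variance at most $1$,
\begin{equation}\label{FN}
\Prob\Big(\sum V_j\ge z,\ \max V_j\le y\Big)\le\Big(\frac e{yz}\Big)^{z/y},\qquad y,z>0.
\end{equation}
With $z=x$ and $y=x/5$ it gives $\Delta_n(x)\le J+Cx^{-10}$. This proves the lemma if $d>x^{-5}$, so let $d\le x^{-5}$.

Put $\xi_k=xX_k$, $\zeta_k=|\xi_k|-u_k$, $\Omega_k=\{\zeta_k>1\}$ and $D_k=x^3d_k$. Then
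$$
\Prob(\Omega_k)\le\E\zeta_k^2\min\{1,|\xi_k|+u_k\}\le D_k,\qquad\sum D_k\le x^{-2}.
$$
Let $P_0$ be the probability that $S\ge x$ and no $\Omega_k$ occurs. If $S\ge x$ and all $X_j\le x/5$, then $S-X_k\ge4x/5$ for every $k$. By independence and~\eqref{FN},
\begin{equation}\label{P0}
0\le\Prob(S\ge x)-P_0\le J+Cx^{-8}\sum\Prob(\Omega_k)\le J+Cx^{-5}d .
\end{equation}

\emph{Step 2: Cram\'er's transform.} Let $m_k=\E e^{\xi_k}\I(\Omega_k^c)$. Take independent r.v.'s $W_k$ with $\E f(W_k)=m_k^{-1}\E f(\xi_k)e^{\xi_k}\I(\Omega_k^c)$ for all bounded measurable $f$, and put $W=\sum W_k$. Then
\begin{equation}\label{tilt}
P_0=e^{-x^2}I\prod m_k,\qquad I=\E e^{-(W-x^2)}\I(W\ge x^2).
\end{equation}

Fix $U$ and consider an index with $u_k\le U$. Let $f(z)=z^je^z$, $j\in\{0,1,2\}$, and let $p$ be the quadratic polynomial interpolating $f$ at $0$ and $\pm u_k$. Its coefficients are $O_U(1)$, and $\E p(\xi_k)=\frac12(f(u_k)+f(-u_k))$. On $\Omega_k$ we have $|p(\xi_k)|\le C_U\zeta_k^2$. On $\Omega_k^c$ we have $|\xi_k|+u_k\le2U+1$ and
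$$
|f(\xi_k)-p(\xi_k)|\le C_U|\xi_k|\,|\xi_k^2-u_k^2|\le C_U(\zeta_k^2+u_k|\zeta_k|)(|\xi_k|+u_k).
$$
As $\E(|\xi_k|+u_k)\le2u_k$, the Cauchy--Schwarz inequality yields
$$
\big|\E f(\xi_k)\I(\Omega_k^c)-\tfrac12(f(u_k)+f(-u_k))\big|\le C_U\omega_k,\qquad\omega_k=D_k+\sqrt{u_k^3D_k}.
$$
Since $m_k\ge e^{-U-1}/2$, it follows that
\begin{equation}\label{mom}
|\ln m_k-\ln\cosh u_k|+|\E W_k-u_k\tanh u_k|+\Big|\D W_k-\frac{u_k^2}{\cosh^2u_k}\Big|\le C_U\omega_k .
\end{equation}
From $|\xi_k|^3\le4u_k^3+4\zeta_k^2(|\xi_k|+u_k)$ we also get $\E|W_k|^3\le C_U(u_k^3+D_k)$.

The sum of $u_k^3$ over these indices is at most $\min\{Ux^2,x^3T_3\}$. So, by Cauchy--Schwarz again, $\omega=\sum_{u_k\le U}\omega_k$ satisfies
\begin{equation}\label{om}
\omega\le1+\sqrt U,\qquad \omega\le x^3d+x^3\sqrt{dT_3}\le2x^5d+xT_3 .
\end{equation}

\emph{Step 3: proof of~\eqref{t1}.} Take $U=5$ and $V=\sum_{u_k>5}u_k^2$. For $u_k>5$ we have $m_k\le e^{u_k+1}\le e^{u_k^2/4}$. Hence \eqref{tilt}--\eqref{om} give $P_0\le Ce^{-x^2/2-V/4}I$. If $V\ge x^2/2$, then $P_0\le C\bPhi(x)$ because $I\le1$.

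Otherwise, by~\eqref{mom}, the $W_k$ with $u_k\le5$ have total variance at least $cx^2$. They are bounded by $6$ in absolute value. By the Berry--Esseen inequality their sum, and therefore also $W$, falls into any unit interval with probability at most $C/x$. Thus $I\le C/x$, and again $P_0\le C\bPhi(x)$. Now~\eqref{t1} follows from~\eqref{P0}.

\emph{Step 4: the case $Q\le M$.} Take $U=M^{1/4}$, so that~\eqref{mom} holds for all $k$. The implied constants below depend on $M$. We have $\prod m_k=e^{x^2/2}\Pi\,e^{O(\omega)}$, and both $\E W$ and $\D W$ equal $x^2+O(Q+\omega)$.

The function $z\mapsto e^{-(z-x^2)}\I(z\ge x^2)$ has total variation $2$ and integral $1$. By the Berry--Esseen inequality, replacing $W$ by a normal r.v.\ with the same mean and variance changes $I$ by $O(T_3+d)$. Replacing this mean and variance by $x^2$ changes the normal density uniformly by $O((Q+\omega)/x^2)$. Therefore
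$$
I=e^{x^2/2}\bPhi(x)+O\big(T_3+d+(Q+\omega)/x^2\big).
$$
Since $e^{x^2/2}\bPhi(x)\ge c/x$, formulas~\eqref{tilt} and~\eqref{om} give
$$
P_0=\bPhi(x)\big[\Pi+O(Q/x+xT_3+x^5d)\big].
$$
Together with~\eqref{P0} this proves~\eqref{t2}. If $d=0$, then $P_0=\Prob(S\ge x)$, and it remains to note that $xT_3=x^{-2}\sum u_k^3\le\sqrt Q/x$.
\end{proof}

\emph{Proof of} (a). Use~\eqref{excess} and~\eqref{J} with a small fixed $\alpha$. For any fixed $M$ and large $x$, the first two terms in~\eqref{t1} or~\eqref{t2} then add up to at most $(1+\eps)(L-T)/x^r$.

Put $z=x^\nu T$. If $\gamma z\ge C_0$, then~\eqref{main} follows from~\eqref{t1}. Let $\gamma z<C_0$. In the general case $z=\sum u_k^r$, so
$$
Q\le z^{4/r},\qquad xT_3\le z^{3/r}/x^2,\qquad
1-\Pi\le\sum(1-e^{-u_k^2/2}\cosh u_k)\le\gamma z .
$$
In the i.i.d.\ case $Q=x^4/n$ and $z=Q^{\delta/2}$, so
$$
Q=z^{2/\delta},\qquad xT_3=z^{1/\delta}/x,\qquad1-\Pi\le1-e^{-Q/12}\le\gamma z .
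$$
In both cases $Q\le M(\delta)$ and $Q/x+xT_3\le C_\delta z/x$. Thus~\eqref{t2} implies~\eqref{main}.

\emph{Proof of} (b). For symmetric two-point summands we have $L=T$ and $d=0$. So, when $Q$ is bounded, Lemma~\ref{Ltail} gives
$$
b(x)T\ge\bPhi(x)\big(1-\Pi-O(1/x)\big).
$$
Let $u$ be a maximizer in the definition of $\gamma$. In the general case take $\sigma_1=u/x$ and $\sigma_2=\dots=\sigma_n$, and let $n\to\infty$. Then $Q\to u^4$, $x^rT\to u^r$ and $\Pi\to e^{-u^2/2}\cosh u$. In the i.i.d.\ case take $n=\lfloor x^4/u\rfloor$. Then $Q\to u$, $x^{2\delta}T\to u^{\delta/2}$ and $\Pi\to e^{-u/12}$ as $x\to\infty$. This proves the claim about $b$.

For the claim about $a$, let $x$ be large, $y=x+\ln x$, $\lambda=x^{-4}$, and
\begin{equation}\label{ID}
S=\sqrt{1-\lambda y^2}\,Z+y(N-\lambda).
\end{equation}
Here $Z$ is standard normal and $N$ is an independent Poisson r.v.\ with mean $\lambda$. Split this infinitely divisible law into $n$ i.i.d.\ summands. As $n\to\infty$ we have $T\to0$ and, by Minkowski's inequality, $L\to\lambda y^r$. Moreover,
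$$
\Delta_n(x)\ge\lambda e^{-\lambda}\Phi(\ln x-\lambda y)-\bPhi(x)=\lambda(1-o(1)),\qquad x\to\infty .
$$
Hence $y^ra(x)\ge1-o(1)$, and $y\sim x$. \qed

\subsection{Proof of Theorem~\ref{Th2}}

For large $x$ we shall use the bound
\begin{equation}\label{t3}
\Delta_n(x)\le J+Cx^{-5}\Lambda .
\end{equation}
It follows from~\eqref{t1} if $Q\ge1$ and from~\eqref{t2} if $Q<1$, by~\eqref{sig} and the inequalities $1-\Pi\le Q\le x^4T_3$.

For bounded $x$ we need three lemmas. For real $y$ and a centered r.v.\ $Y$ put
\begin{align*}
H(x,y)&=\Phi(x)-\Phi(x-y)-y\phi(x)-\tfrac12y^2x\phi(x),\\
\Psi(x,Y)&=\phi(x)\big[\tfrac16|x^2-1|\,|\E Y^3|+\tfrac12\E|Y|^3+\tfrac12\E Y^2\,\E|Y|\big].
\end{align*}
Fix $\eta\in(0,1)$, and let $\widehat X_k=X_k\I(|X_k|\le\eta)$ and $Y_k=\widehat X_k-\E\widehat X_k$. In the upper estimates below, $o(\cdot)$ refers to $\Lambda\to0$ (or $L\to0$) with $\eta$ fixed, uniformly in $n$ and the distributions.

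We have $|\E\widehat X_k|\le\min\{\sigma_k,\Lambda_k/\eta^2\}$ and $0\le\sigma_k^2-\E Y_k^2\le2\Lambda_k/\eta$. Also $\max\sigma_k\to0$ by~\eqref{sig}. Therefore
\begin{equation}\label{Y}
\sum\Big(\big|\E Y_k^3-\E\widehat X_k^3\big|+\big|\E|Y_k|^3-\E|\widehat X_k|^3\big|+\big|(\E Y_k^2)^{3/2}-\sigma_k^3\big|\Big)=o(\Lambda).
\end{equation}

\begin{lemma}\label{Lexp}
Uniformly in $x$,
$$
\Delta_n(x)\le\sum\Psi(x,Y_k)+\sum\E|H(x,X_k)|\I(|X_k|>\eta)+C\eta\Lambda+o(\Lambda).
$$
\end{lemma}

\begin{proof}
Let $f,f_k,g_k$ be the characteristic functions of $S,X_k,Y_k$. Put
$$
h=\sum(\E|Y_k|^3+\E Y_k^2\,\E|Y_k|),\qquad t_0=\frac{2\pi}{(1+2\eta)h}.
$$
By~\eqref{Y}, $0<h\le3\Lambda$ for small $\Lambda$. If $Y_k'$ is an independent copy of $Y_k$, then
$$
\sum\E|Y_k-Y_k'|^3\le\sum\E(Y_k-Y_k')^2(|Y_k|+|Y_k'|)=2h.
$$
For all real $v$ we have $1-\cos v\ge c_\eta v^2\big(1-(1+\eta)|v|/(2\pi)\big)$. Taking $v=t(Y_k-Y_k')$, we obtain
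$$
\tfrac12\sum(1-|g_k(t)|^2)\ge c_\eta t^2\Big(1-o(1)-\frac{1+\eta}{1+2\eta}\Big),\qquad|t|\le t_0 .
$$
Further, $|f_k|\le|g_k|+2\Lambda_k/\eta^3\le\exp\{-\frac12(1-|g_k|^2)+2\Lambda_k/\eta^3\}$. Hence, for small $\Lambda$ and with a new $c_\eta$,
\begin{equation}\label{cf}
|f(t)|\le2e^{-c_\eta t^2},\qquad|t|\le t_0 .
\end{equation}

The function $G(x)=\Phi(x)-\sum\E H(x,X_k)$ has the Fourier--Stieltjes transform $g(t)=e^{-t^2/2}(1+\chi(t))$, where
$$
\chi(t)=\sum\E\big(e^{itX_k}-1-itX_k+\tfrac12t^2X_k^2\big),\qquad|\chi(t)|\le\Lambda(t^2+|t|^3).
$$
For $|t|\le\Lambda^{-1/6}$ we have $|f_k(t)-1|\le\sigma_k^2t^2/2\le1/2$. Thus $\sum\ln f_k(t)=-t^2/2+\chi(t)+O(t^4\sum\sigma_k^4)$, and by~\eqref{sig}
$$
|f(t)-g(t)|\le C\Lambda^{4/3}(t^4+t^6)e^{-t^2/2}.
$$
Combining this with~\eqref{cf}, we get
\begin{equation}\label{L1}
\int_{|t|\le t_0}\frac{|f(t)-g(t)|}{|t|}\,dt+\int_{|t|>t_0}\frac{|g(t)|}{|t|}\,dt=o(\Lambda).
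\end{equation}

Prawitz' inequality~\cite{Pra} (see also~\cite[Section~2]{Pin13}) states that, for any r.v.\ $S$ with characteristic function $f$ and any $t_0>0$,
$$
\Big|\Prob(S<x)-\frac12-\frac i{2\pi}\,\mathrm{v.p.}\!\int_{-t_0}^{t_0}e^{-itx}R\Big(\frac t{t_0}\Big)f(t)\frac{dt}t\Big|
\le\frac1{2t_0}\int_{-t_0}^{t_0}e^{-itx}\Big(1-\frac{|t|}{t_0}\Big)f(t)\,dt,
$$
where $R(v)=(1-|v|)\pi v\cot\pi v+|v|=1+O(v^2)$ on $(-1,1)$.

By~\eqref{cf} and dominated convergence, the right-hand side is $(\pi/t_0)(\phi(x)+o(1))$ uniformly in $x$. By~\eqref{cf} again, replacing $R$ by $1$ costs $O_\eta(t_0^{-2})=o(\Lambda)$. Now~\eqref{L1} and the inversion formula for $G$ give
$$
|\Prob(S<x)-G(x)|\le\tfrac12h\phi(x)+C\eta\Lambda+o(\Lambda).
$$
Finally, $H(x,y)=\frac16(x^2-1)\phi(x)y^3+O(\eta|y|^3)$ for $|y|\le\eta$, and~\eqref{Y} completes the proof.
\end{proof}

For $x=0$ the next lemma is a moment inequality of the type used in~\cite{Es56,Sh12}.

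\begin{lemma}\label{Lmom}
If $s>-1$, $\E Y=0$ and $\E|Y|^3<\infty$, then
$$
\Psi(x,Y)\le c_s(x)\big(\E|Y|^3+s(\E Y^2)^{3/2}\big).
$$
The factor $c_s(x)$ cannot be reduced even for two-point r.v.'s.
\end{lemma}

\begin{proof}
Let $Y^*$ take the values $\sqrt{q/p}$ and $-\sqrt{p/q}$ with probabilities $p$ and $q=1-p$, and put $\tau=|q-p|$. Then
$$
\E|Y^*|^3=\frac{1+\tau^2}{\sqrt{1-\tau^2}},\qquad
\Psi(x,Y^*)=\phi(x)\frac{1+|x^2-1|\tau/3}{\sqrt{1-\tau^2}}.
$$
This settles the two-point case, including sharpness.

In general we may assume $\E Y^2=1$ and $\E Y^3\ge0$. Put $q=\E Y_+^2$, $p=\E Y_-^2$ and $m=\E Y_+=\E Y_-$. By Cauchy--Schwarz, $m^2/q+m^2/p\le\Prob(Y\ne0)\le1$, $\E Y_+^3\ge q^2/m$ and $\E Y_-^3\ge p^2/m$. Hence
$$
m\le\sqrt{pq}=\E Y^*_+,\qquad\E Y_\pm^3\ge\E(Y^*_\pm)^3.
$$
Taking $\tau=1$ in the definition of $c_s$ shows that $c_s(x)\ge\phi(x)(3+|x^2-1|)/6$. So $\Psi(x,Y)-c_s(x)\E|Y|^3$ equals $\phi(x)m$ plus a combination of $\E Y_+^3$ and $\E Y_-^3$ with non-positive coefficients. It is therefore at most $\Psi(x,Y^*)-c_s(x)\E|Y^*|^3\le s\,c_s(x)$.
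\end{proof}

\begin{lemma}\label{LH}
For $x\ge0$ and $y\in\R$,
$$
|H(x,y)|\le\min\Big\{\frac{y^2}{1+x^2},\ \frac{|y|^3}{5+x^3}\Big\}.
$$
\end{lemma}

\begin{proof}
By Taylor's formula, there are $z_1,z_2$ between $x$ and $x-y$ such that
$$
H=\tfrac12y^2\big(z_1\phi(z_1)-x\phi(x)\big)=\tfrac16y^3\phi''(z_2).
$$
We use the bounds $|z|\phi(z)\le0.242$, $|z|^3\phi(z)\le0.463$, $|z|^5\phi(z)\le1.84$ and $-0.399\le\phi''\le0.179$. They give the claim at once for $x\le2$. Let $x\ge2$.

If $y\le0$, then $|H|\le\min\{y^2x\phi(x)/2,\ |y|^3\phi''(x)/6\}$, which suffices. Let $y>0$.

We first bound $-H$. For $y\le x-1$ we have $H\ge0$. For $x-1\le y\le2x$ we have $-H\le y^2x\phi(x)/2$, because $\Phi(x)-\Phi(x-y)\ge y\phi(x)$. For $y\ge2x$ we have $-H\le y^2x\phi(x)$. So in all cases $-H\le\phi(x)\min\{xy^2,y^3\}$. This suffices, since $(1+x^2)x\phi(x)<1$ and $(5+x^3)\phi(x)<1$.

It remains to bound $H$ from above. For $2\le x\le3$ the cubic bound follows from $0.179/6<1/32$. The quadratic one is trivial if $y^2\ge1+x^2$, since $H\le1$. Otherwise it follows from the cubic one, since $(1+x^2)^3\le(5+x^3)^2$ for $x\le3$.

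Let $x\ge3$ and $t=y-x$. If $t\ge1/5$, both majorants exceed $1$. If $-1/3\le t\le1/5$, then $H\le\Phi(1/5)<0.58$, while both majorants are at least $(8/9)^3\cdot27/32>0.59$.

If $t\le-1/3$, then $y\le(5+x^3)/(1+x^2)$, so only the cubic bound is needed. With $t$ fixed,
$$
\frac d{dx}\Big(\frac{(x+t)^3}{5+x^3}-H(x,x+t)\Big)
=y^2\Big(\frac{3(5-tx^2)}{(5+x^3)^2}-\frac{\phi''(x)}2\Big)\ge0 .
$$
Indeed, $3(5-tx^2)\ge24$, while $(5+x^3)^2\phi''(x)$ decreases on $[3,\infty)$ and is less than $37$ at $x=3$. The cubic bound thus extends from the point $x=\max\{3,-t\}$, where either $x=3$ or $y=0$.
\end{proof}

We turn to the theorem. Put $\Theta=L+sT\ge(1+s)L$ and $L^>(y)=\sum\E|X_k|^r\I(|X_k|>y)$. From now on constants may depend on $s$ and $\delta$.

Let $v_k=\E X_k^2\I(|X_k|>y)$, so that $\sum v_k\le Ly^{-\delta}$. Since $|s|<1$, Lyapounov's inequality gives
$$
\E|X_k|^r\I(|X_k|\le y)\ge(\sigma_k^2-v_k)^{r/2}\ge|s|\sigma_k^r-Cv_k^{r/2}.
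$$
Summing over $k$, we obtain
\begin{equation}\label{big}
L^>(y)\le\Theta+CL^{r/2}y^{-\delta r/2},\qquad y>0 .
\end{equation}

\emph{Upper bounds for large $x$.} For all sufficiently large $x$ and small $L$,
$$
\Prob(S-X_k\ge x-y)\le(1-1/x)(y/x)^r,\qquad y>x/5 .
$$
For $y\ge x+1$ this holds because the right-hand side is at least $1$. For $x-\sqrt x\le y\le x+1$ the right-hand side tends to $1$. The left-hand side is then at most $\Prob(S-X_k\ge-1)\le0.9$, by~\eqref{NB} applied to $S-X_k$. For $x/5<y<x-\sqrt x$ the left-hand side is at most $1/x$, and the right-hand side is at least $1/250$.

Consequently $J\le(1-1/x)x^{-r}L^>(x/5)$. By~\eqref{t3} and~\eqref{big}, there is $x_0=x_0(s,\delta)$ such that for small $L$
\begin{equation}\label{far}
(1+x^r)\Delta_n(x)\le\Theta\Big(1-\frac1{2x}+CL^{\delta/2}x^{-\delta r/2}\Big),\qquad x\ge x_0 .
\end{equation}
The right-hand side is always at most $\Theta(1+o(1))$. It is at most $\Theta$ for small $L$ if $\delta r/2\ge1$, that is, if $\delta\ge\sqrt3-1$.

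\emph{Upper bounds for $0\le x\le x_0$.} Lemma~\ref{LH} and H\"older's inequality give $|H(x,y)|\le|y|^r/(5^\delta+x^r)$. Hence $(1+x^r)|H(x,y)|\le\theta|y|^r$ on $[0,x_0]$ with some $\theta<1$.

Let $\delta<1$. Then $\sum\Psi(x,Y_k)\le C\sum\E|Y_k|^3\le C\eta^{1-\delta}L+o(L)$. Lemma~\ref{Lexp} and~\eqref{big} with $y=\eta$ yield
$$
(1+x^r)\Delta_n(x)\le\big(\theta+C\eta^{1-\delta}+o(1)\big)\Theta .
$$
Let $\delta=1$. Then $\Theta_1=\sum\big(\E|Y_k|^3+s(\E Y_k^2)^{3/2}\big)$ is non-negative, and $\Theta_1+L^>(\eta)=\Theta+o(L)$ by~\eqref{Y}. Lemmas~\ref{Lexp} and~\ref{Lmom} yield
\begin{align*}
(1+x^3)\Delta_n(x)&\le\varkappa(s)\Theta_1+\theta L^>(\eta)+(C\eta+o(1))L\\
&\le\big(\max\{\varkappa(s),\theta\}+C\eta+o(1)\big)\Theta .
\end{align*}
Choose first $\eta$ and then $L$ small. Together with~\eqref{far}, this gives the upper bounds in (a) and (b).

\emph{Lower bounds.} In the i.i.d.\ example~\eqref{ID} we have $\lambda y^r\to0$ as $x\to\infty$. It therefore shows that $K_s(\delta;\ell)\ge1$ for every $\ell>0$.

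Next, let the summands be i.i.d.\ copies of $Y^*/\sqrt n$, with $Y^*$ as in the proof of Lemma~\ref{Lmom}. Esseen's expansion for lattice distributions~\cite{Es45} states that, uniformly over the continuity points $x$,
$$
\sqrt n\,\big(\Prob(S<x)-\Phi(x)\big)=\phi(x)\Big(\frac{1-x^2}6\,\E(Y^*)^3+\frac{w_n(x)}{\sqrt{pq}}\Big)+o(1),\qquad n\to\infty .
$$
Here $w_n$ decreases linearly from $1/2$ to $-1/2$ between consecutive lattice points. So for every $x$ there are $x_n\to x$ such that
\begin{equation}\label{Ess}
\sqrt n\,\Delta_n(x_n)\to\Psi(x,Y^*).
\end{equation}
For $\delta=1$ we have $\sqrt n\,\Theta=\E|Y^*|^3+s$. The sharpness part of Lemma~\ref{Lmom} gives $K_s(1;\ell)\ge\varkappa(s)$ for every $\ell>0$. This completes the proof of (a) and (b).

\emph{Proof of} (c). Fix $\lambda\in(0,\ell)$. For large $x$ put $y=x+\ln x$ and $p=\lambda y^{-r}$. Let $X_1$ equal $y$ with probability $p$ and $-py/(1-p)$ otherwise. Let $X_2,\ldots,X_n$ be i.i.d.\ centered normal r.v.'s with total variance $1-\sigma_1^2$. Take $n$ so large that they contribute at most $x^{-2}$ to $L$. As $x\to\infty$,
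$$
L=\lambda+O(x^{-2}),\qquad T\ge\sigma_1^r\sim\lambda^{r/2}x^{-\delta r/2},
$$
$$
(1+x^r)\Delta_n(x)\ge x^r\big(p\,\Phi(\ln x)-\bPhi(x)\big)=\lambda-O(x^{-1}\ln x).
$$
If $\delta<\sqrt3-1$, then $\delta r/2<1$. Hence for large $x$ we have $L<\ell$ and $(1+x^r)\Delta_n(x)>L-|s|T$. \qed

\subsection{Proof of Theorem~\ref{Th3}}

Inequalities~\eqref{J} and~\eqref{t3} and Lemma~\ref{Lexp} require only second moments. Put
$$
\beta(x)=\sum\E X_k^2\min\{|X_k|,1+x\}\ge\Lambda.
$$
For $0<y\le1+x$ we have $\sum\Prob(X_k>y)\le\beta(x)/y^3$. So~\eqref{t3} and~\eqref{J} with $\alpha=0.1$ give $(1+x)^3\Delta_n(x)\le2\beta(x)$ for all $x\ge x_0$, where $x_0$ is absolute.

Now let $0\le x\le x_0$. We have $(1+x)^2\le2(1+x^2)$ and $(1+x)^3\le(1+5^{-1/2})^2(5+x^3)$. Hence Lemma~\ref{LH} implies
$$
(1+x)^3|H(x,y)|\le2.1\,y^2\min\{|y|,1+x\}.
$$
By Lemma~\ref{Lexp}, Lemma~\ref{Lmom} with $s=0$, and~\eqref{Y},
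\begin{align*}
(1+x)^3\Delta_n(x)\le{}&A_*\sum\E|X_k|^3\I(|X_k|\le\eta)\\
&+2.1\sum\E X_k^2\min\{|X_k|,1+x\}\I(|X_k|>\eta)+(C\eta+o(1))\Lambda .
\end{align*}
Taking $x=1.4$ in the definition of $A_*$ shows that $A_*>2.12$. The right-hand side is therefore at most $(A_*+C\eta+o(1))\beta(x)$. Since $\eta$ is arbitrary, $\lim_{\ell\to0}A(\ell)\le A_*$.

For the i.i.d.\ sums in~\eqref{Ess} and large $n$ we have $\beta(x_n)=\Lambda=\E|Y^*|^3/\sqrt n$ when $x>0$. By the sharpness part of Lemma~\ref{Lmom}, $A(\ell)\ge(1+x)^3c_0(x)$ for all $x>0$ and $\ell>0$. Hence $A(\ell)\ge A_*$. \qed

\end{document}
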